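# What Top-k Leaves of Distributed Gaussian Noise: Exact Client-level Privacy and a Sharp Threshold in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DP-FedSAM-top$_k$, each of $m$ clients adds a share of Gaussian noise to its clipped update and keeps the largest fraction $p$ of the coordinates. The results are then averaged. Since the sparsifier acts between the noise and the sum, the Gaussian privacy accountant does not apply. We determine the privacy of the aggregate in the limit where the dimension, and then $m$, tend to infinity. For fixed $p$, it is exactly that of a Gaussian mechanism whose noise multiplier is reduced from $\sigma$ to $\sigma\sqrt{v(p)}$, for an explicit $v(p)<1$. For $p\to0$, this law has an all-or-nothing threshold at
$$mp=\frac{2}{\pi^2}\log^2\frac1p\,\log\log\frac1p .$$
Below the threshold a client is detected with probability tending to one, although each coordinate of the aggregate noise is asymptotically Gaussian. For fixed $p$, Rényi privacy has a separate transition at the order $1+2\sigma^2\log\frac1{1-p}$, beyond which its parameter grows linearly in $m$.

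## 1 Introduction

Client-level differential privacy (DP) in federated learning (FL) is usually obtained by clipping updates and adding Gaussian noise [2]. If only the sum is revealed, for example through secure aggregation [3], each of $m$ clients needs to supply only a $1/m$ share of the variance. One share gives little protection, so the guarantee depends on how the shares add up.

Shi et al. [1] propose DP-FedSAM, which follows this design, and a variant called DP-FedSAM-top$_k$. In the variant, each client sparsifies its *noisy* update, with the aim of reducing the noise in the global model. They use the same Gaussian accountant for both algorithms.

### 1.1 Motivation

Top-$k$ post-processes one client's message, but a sum of sparsified messages is not a function of the Gaussian sum. Post-processing therefore gives only the local guarantee, whose Rényi parameter is $m$ times the intended one. This raises a question: *how much privacy survives when noise shares are sparsified before they are summed?*

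Two effects determine the answer. Top-$k$ removes variance from the noise while letting a concentrated update pass. It also changes the shape of the noise. For small $p$, the surviving entries have nearly equal magnitude, so their sum is close to a lattice. An update placed between lattice points is then visible.

### 1.2 Contributions

- We show that the top-$k$ aggregate can be simulated, asymptotically, from an aggregate with independent coordinates (Theorem 1).
- We find the exact limiting privacy profile against arbitrary updates of all clients, and the sharp threshold at which it collapses (Theorem 2).
- We show that when $mp=o(\log^2(1/p))$, enlarging the cohort does not reduce the noise each client needs, to first order (Theorem 3).
- We find the critical Rényi order and the asymptotic Rényi parameter on both sides of it (Theorem 4).

### 1.3 Organization

Sections 2 and 3 cover earlier work and definitions. Section 4 describes the simulator and the attack. Section 5 states the results, Section 6 evaluates them, and Section 7 concludes. The main proofs are in the Appendix.

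## 2 Related Work

**Distributed noise.** The binomial [4], discrete Gaussian [5], Skellam [6] and Poisson binomial [7] mechanisms are designed so that their sums can be analyzed, with signal and noise on the same lattice. Amplification by shuffling [8] covers general messages, but needs a local privacy parameter of at most about $\log m$. Here that parameter has order $m/\sigma^2$.

**Sparsification under DP.** Fed-SMP [9] and FL-TOP-DP [10] use one mask for all clients, which keeps the aggregate noise Gaussian. Chen et al. [11] analyze random masks. Wilkins et al. [12] analyze thresholding of centrally noised histograms.

**Techniques.** Our simulator is analyzed with the Fourier method for conditioned sums, as in Holst [13]. Our score estimate is a relative of the Fisher information central limit theorem [14] and uses Cramér's exponential tilting. That gaps in the support of noise can destroy privacy is known from Mironov's floating-point attack [15].

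The closest works are [1], which introduces the mechanism, and [9]. To our knowledge, no earlier analysis captures the effect of aggregation when each client's mask depends on its own Gaussian noise.

## 3 Preliminary

### 3.1 Federated Learning with Local Update Sparsification

We study one round with a given cohort of $m\ge2$ clients. Each client clips its update to norm $C$ and adds $\mathcal N(0,\sigma^2C^2I_d/m)$. It then applies $\mathrm{top}_k$, which zeroes all but the $k=\lfloor pd\rfloor$ entries of largest magnitude, where $0<p<1$. After rescaling, the observer sees
$$\sum_{i=1}^m\mathrm{top}_k(x_i+Z_i),\qquad Z_i\sim\mathcal N(0,I_d),\qquad \|x_i\|\le R:=\frac{\sqrt m}{\sigma}.$$
Denote its law by $\mathsf T_x$. The local optimizer plays no role, since linear losses can produce any clipped update.

This is the order of operations in Algorithm 1 of [1], with each client's mask computed from its own noisy update. The privacy discussion in [1] instead places sparsification before the noise. In that order, with noise on every coordinate, the aggregate is Gaussian but no noise is removed.

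### 3.2 Differential Privacy

Inputs $x\sim x'$ are *adjacent* if one is obtained from the other by setting one update to zero. That client still supplies its noise. Under this convention, the unsparsified round is the Gaussian mechanism with multiplier $\sigma$.

**Definition 1 (High-dimensional privacy parameters).** For $\epsilon\in\mathbb R$ and $\alpha>1$, let
$$\delta_m(\epsilon)=\limsup_{d\to\infty}\sup_{x\sim x'}\sup_O\big[\mathsf T_x(O)-e^\epsilon\mathsf T_{x'}(O)\big],\qquad \rho_m(\alpha)=\limsup_{d\to\infty}\sup_{x\sim x'}D_\alpha(\mathsf T_x\|\mathsf T_{x'}),$$
where $D_\alpha$ is the Rényi divergence [16].

Write $\phi,\Phi$ for the standard normal density and distribution function. The Gaussian mechanism with multiplier $1/\mu$ has Rényi parameter $\alpha\mu^2/2$ and profile [17]
$$\delta^{G}_\mu(\epsilon)=\sup_{0<\beta<1}\big[\Phi(\Phi^{-1}(\beta)+\mu)-e^\epsilon\beta\big].$$

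## 4 Methodology

Let $Z$ be standard normal and define $t$ by $\mathbb P(|Z|>t)=p$. Put
$$h(z)=z\mathbf 1\{|z|>t\},\qquad v=v(p)=\mathbb Eh(Z)^2=p+2t\phi(t),\qquad \lambda=mp,\qquad \ell=\log(1/p).$$
Thus $\lambda$ is the average number of clients that send a given coordinate. The *thresholded aggregate* has independent coordinates $Y_j=\sum_ih(x_{ij}+Z_{ij})$. Denote its law by $\mathsf H_x$.

The two sparsifiers disagree on about $\sqrt d$ coordinates, so we cannot just substitute one for the other. Our upper bounds use the following kernel, which does not depend on the updates.

**Algorithm 1 (Simulator $\mathcal K_d$).** Given $Y\in\mathbb R^d$:

1. Independently for each $j$, draw a column $z\sim\mathcal N(0,I_m)$ conditioned on $\sum_ih(z_i)=Y_j$.
2. Apply $\mathrm{top}_k$ to each row of the resulting $m\times d$ matrix, and return the sum of the rows.

Our main lower bound uses the approximate lattice spacing $b=\mathbb E[Z\mid Z>t]$.

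**Algorithm 2 (Lattice test).** The target's update is either zero or equal to $3b/2$ on the first $n=\lfloor4R^2/(9b^2)\rfloor$ coordinates. All other entries of $x$ are zero. Given the aggregate $Y$, declare the update present if $\sum_{j\le n}\cos(2\pi Y_j/b)<0$.

## 5 Theoretical Analysis

### 5.1 Sensitivity Analysis

Let $g(a)$ and $V(a)$ be the mean and variance of $h(a+Z)$.

**Lemma 1.** *The function $g$ is odd, $0\le g(a)\le a$ for $a\ge0$, and $V(a)\ge g'(a)\ge g'(0)=v$ for all $a$.*

*Proof.* Oddness is clear, so let $a\ge0$. We have $a-g(a)=\int_{-t}^tu\phi(u-a)\,du\ge0$ and
$$g'(a)=\mathbb E[Zh(a+Z)]=\mathbb P(|a+Z|>t)+t\phi(t-a)+t\phi(t+a).$$
The sign of $g''(a)$ is that of $(1+t^2)\tanh(ta)-ta$. So $g'$ first increases from $v<1$ and then decreases to $1$. This gives $g'\ge v$ and $g\ge0$. Finally, $h(z)^2=zh(z)$ gives $V=g'+g\cdot(a-g)\ge g'$. ∎

Thus zero updates by the other clients give the least noise variance. Since $g(a)/a\to1$, the sensitivity to a large spike is not reduced.

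### 5.2 Privacy Analysis

**Theorem 1 (Simulation).** *For fixed $m\ge2$, $p$ and $R$,*
$$\sup_x\mathrm{TV}(\mathsf T_x,\mathcal K_d\mathsf H_x)\to0\qquad(d\to\infty).$$

**Theorem 2 (Exact privacy and sharp threshold).** *Fix $\mu,\eta>0$. Let $m\to\infty$, with $p$ and $\sigma$ depending on $m$ so that $\lambda\to\infty$ and $\sigma\sqrt{v(p)}=1/\mu$. Put $\lambda_*=\frac2{\pi^2}\ell^2\log\ell$.*

*(i) If $p$ is constant, or if $p\to0$ and $\lambda\ge(1+\eta)\lambda_*$, then $\delta_m(\epsilon)\to\delta^G_\mu(\epsilon)$ for every $\epsilon$.*

*(ii) If $p\to0$ and $\lambda\le(1-\eta)\lambda_*$, then $\delta_m(\epsilon)\to1$ for every $\epsilon$.*

**Remark 1.** In case (i), the noise removed is paid for exactly in privacy. A dense Gaussian mechanism with the same limiting profile has variance $mv$ per coordinate and no bias. The thresholded aggregate has at least this variance, and it shrinks small coordinates of the signal by the factor $v$.

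**Remark 2.** The upper bound in (i) depends on the target only through $\|g(x_1)\|$, with $g$ applied entrywise. For fixed $p$, also clipping each rescaled coordinate to $[-a_0,a_0]$ therefore multiplies the bound on $\mu$ by $\sup_{0<a\le a_0}g(a)/a$. This factor tends to $v<\sqrt v$ as $a_0\to0$. A small constant $a_0$ thus restores the nominal profile in the limit.

**Remark 3.** High dimension is necessary. Suppose $1\le k<d$ and $\sigma$ are fixed while $m\to\infty$. If the other clients put $R/\sqrt k$ on the first $k$ coordinates, then with probability tending to one they send nothing else. The update $Re_d$ is then exposed.

**Theorem 3 (No gain from aggregation).** *Fix $0<\eta<1$. Let $p\to0$, $m\ge2$ and $mp=o(\ell^2)$. If $R\le(1-\eta)\sqrt{2\ell}$, then $\delta_m(0)\to0$. If $R\ge(1+\eta)\sqrt{2\ell}$, then $\delta_m(\epsilon)\to1$ for every $\epsilon$.*

**Remark 4.** Each client's noise has standard deviation $C/R$. In Theorem 3 its critical value is $C/\sqrt{2\ell}$, whatever the cohort size. Above the threshold of Theorem 2, it can be smaller by the factor $\mu\sqrt{mp}$.

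### 5.3 Rényi Privacy Analysis

**Theorem 4 (Critical order).** *Fix $p,\sigma$ and let $\alpha_*=1+2\sigma^2\log\frac1{1-p}$. As $m\to\infty$,*
$$\rho_m(\alpha)\to\frac{\alpha}{2\sigma^2v(p)}\quad(1<\alpha<\alpha_*),\qquad\quad \frac{\rho_m(\alpha)}m\to\frac{\alpha-\alpha_*}{2\sigma^2(\alpha-1)}\quad(\alpha>\alpha_*).$$
*Moreover, for every $m\ge2$ and $\alpha>1$,*
$$\rho_m(\alpha)\ge\log\frac{1-p}{\Phi(t-R)}-\frac m{\alpha-1}\log\frac1{1-p}.\tag{1}$$

**Remark 5.** The growth comes from the event that nobody sends a particular coordinate. This event is too rare to affect the limiting profile, but it almost certifies that the target has no spike there.

## 6 Numerical Evaluation

We evaluate the limiting formulas at $\sigma=0.95$ and the sparsity ratios used in [1]. No models were trained.

| $p$ | 0.1 | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|---|
| $v(p)$ | 0.439 | 0.650 | 0.871 | 0.965 | 0.996 |
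| $\sigma\sqrt{v(p)}$ | 0.630 | 0.766 | 0.887 | 0.933 | 0.948 |
| $\alpha_*$ | 1.19 | 1.40 | 1.92 | 2.65 | 3.91 |

At the defaults $m=50$ and $p=0.4$ of [1], inequality (1) gives $\rho_{50}(4)\ge15.5$. The Gaussian value is $2.22$. Neither number includes amplification from hidden client sampling.

## 7 Conclusion

Sparsifying noise shares reduces the effective multiplier to $\sigma\sqrt{v(p)}$. Even this corrected guarantee fails below a sharp cohort size and above a sharp Rényi order. Our upper bounds are iterated limits for one round. Explicit bounds at finite $d$ and $m$, and the behavior inside the critical windows, remain open.

## Appendix A: Main Proof

### A.1 Notations and Preliminaries

The target is client 1. Positive constants $c,K$ may change from line to line and may depend on parameters held fixed. For random variables, $\|\cdot\|_n$ is the $L^n$ norm. We write $M_\alpha(P,Q)=e^{(\alpha-1)D_\alpha(P\|Q)}$, which is jointly convex, and $s_0=\sqrt{mv}$.

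Mills' ratio gives $pt^2\le v\le p(t^2+2)$. As $p\to0$, we have $t^2\sim2\ell$ and $\lambda_*\sim t^4(\log t)/\pi^2$. If $U$ is $Z$ conditioned on $(t,\infty)$ or on $(t,2t)$, then $t(U-t)$ converges to a standard exponential variable, with all moments.

Suppose the updates are fixed and supported on the first $n$ coordinates. As $d\to\infty$, each client's $k$-th largest magnitude tends to $t$ in probability. So the first $n$ coordinates of the top-$k$ and thresholded aggregates agree with probability tending to one. All our lower bounds use such updates, so we prove them for $\mathsf H$. They also hold with $\liminf$ in Definition 1.

### A.2 Preliminary Lemmas

Both lemmas concern one coordinate. For $a\in\mathbb R^m$, put
$$H_i=h(a_i+Z_i),\qquad B_i=H_i-g(a_i),\qquad Y=\sum_iH_i,\qquad \bar Y=\sum_iB_i,\qquad W=\sum_{i\ge2}B_i .$$
Note that $|B_i-Z_i|\le2t$. By Lemma 1, $s^2:=\operatorname{Var}W\ge(m-1)v$.

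**Lemma 2 (Linear score).** *Under the hypotheses of Theorem 2(i), uniformly in $a\in\mathbb R^m$,*
$$\left\|\frac{\mathbb E[Z_1\mid Y]}{g'(a_1)}-\frac{\bar Y}{s^2}\right\|_2=o(1/s_0).$$

*Proof.* Let $L=20\sqrt{\log m}$ and $p_i=\mathbb P(H_i\ne0)\ge p$. We have $t^4=o(\lambda)$ and $\log m=\log\lambda+O(t^2)$. Hence
$$t\le L,\qquad L^2=o(\sqrt\lambda),\qquad s_0\asymp t\sqrt\lambda,\qquad s\le Kt\sqrt m .$$
In particular, $e^{-c\sqrt\lambda}$ is smaller than every power of $1/m$.

*Step 1: tilting.* Splitting at $|Z_i|=2t$ and using $V(a_i)\ge v$ gives
$$\mathbb E|B_i|^3e^{|B_i|/t}\le KtV(a_i),\qquad V(a_i)\le Kt^2.\tag{2}$$
Thus $(\log\mathbb Ee^{zB_i})''=V(a_i)(1+O(t|z|))$ for complex $|z|\le c/t$.

Fix $|w|\le2sL$. There is a real $\theta=(1+o(1))w/s^2$ such that $W$ has mean $w$ under the law tilted by $e^{\theta W}$. Since $t\theta=o(1)$, tilting changes the law of $B_i$ by a factor $1+o(1)$ on $|B_i|\le Kt$.

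Let $\psi_i$ and $\psi$ be the tilted characteristic functions of $B_i$ and $W-w$. Put $\Gamma=\sum_{i\ge2}(1-|\psi_i|^2)$, so that $|\psi|\le e^{-\Gamma/2}$. For a small constant $c_1\le t$ and $|\omega|\le c_1/t$,
$$\psi(\omega)=\exp\!\big(-\tfrac12s^2\omega^2(1+o(1)+O(t|\omega|))\big),\qquad \Gamma(\omega)\ge cs^2\omega^2.\tag{3}$$

*Step 2: larger frequencies.* By symmetry, take $a_i\ge0$ in this paragraph. Let $l=1/(1+(t-a_i)_+)$. By Mills' ratio, $H_i$ has density at least $cp_i/l$ on the interval of length $l$ starting at $\max(a_i,t)$. Its tilted law therefore contains a uniform component of mass $cp_i$ and length $l$. For all $\omega$, this gives
$$1-|\psi_i(\omega)|^2\ge cp_i\min(\omega^2,1)/t^2.\tag{4}$$

We claim that for some fixed $\eta'>0$,
$$\Gamma(\omega)\ge(1+\eta')\max\{1,(t\omega/2\pi)^2\}\log\lambda\qquad(c_1/t\le|\omega|\le1).\tag{5}$$
For constant $p$, this follows from (4). For $p\to0$, the hypothesis gives $4\pi^2\lambda/t^4\ge(1+\eta-o(1))\log\lambda$. It therefore suffices to show, on the same range, that
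$$1-|\psi_i(\omega)|^2\ge(1-o(1))\,pt^{-2}\max\{\omega^2,4\pi^2/t^2\}.\tag{6}$$

If $p_i\ge\sqrt p$, then (4) implies (6). Otherwise $|a_i|\le t$. For $u\ge t\ge2$, concavity of $y\mapsto\log\cosh\sqrt y$ gives $\cosh(ua_i)\ge e^{a_i^2/2}$. Equivalently, $\phi(u-a_i)+\phi(u+a_i)\ge2\phi(u)$.

Now write $1-|\psi_i|^2$ as the mean of $1-\cos\omega(H-H')$ over two independent tilted copies of $H_i$. Keeping only the cases where one copy is zero gives
$$1-|\psi_i(\omega)|^2\ge(2-o(1))\,p\,\mathbb E[1-\cos\omega U],$$
where $U$ is $Z$ conditioned on $(t,2t)$. For $|\omega|\le1$,
$$2\,\mathbb E[1-\cos\omega U]\ge1-|\mathbb Ee^{\mathrm i\omega U}|^2=(1-o(1))\omega^2/t^2 .$$
For any fixed $\iota>0$, the left side is also bounded away from zero on $c_1\le t|\omega|\le2\pi-\iota$. These two bounds prove (6), and hence (5).

The function $\sqrt\Gamma$ is even and subadditive, because $2\Gamma(\omega)$ is a sum of terms $\|e^{\mathrm i\omega(H-H')}-1\|_2^2$. Let $\omega_0$ minimize $\Gamma$ on an interval $I$ of length at most $c_1/t$. For $\omega\in I$, (3) gives
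$$4\Gamma(\omega)\ge\Gamma(\omega-\omega_0)\ge cs^2(\omega-\omega_0)^2.$$
So $\int_Ie^{-\iota\Gamma}\le K/s$ for fixed $\iota>0$. Choose $\iota$ with $(\frac12-\iota)(1+\eta')>\frac12$. Bound the remaining factor $e^{-(1/2-\iota)\Gamma}$ by (5) and sum over intervals. The result is
$$\int_{c_1/t\le|\omega|\le1}(1+t|\omega|)\,|\psi(\omega)|\,d\omega=o\!\left(\frac1{s\sqrt\lambda}\right).\tag{7}$$

*Step 3: the density.* Let $\mathcal E$ be the event that at least three of $H_2,\dots,H_m$ are nonzero. It fails with probability at most $e^{-c\lambda}$, with or without tilting.

Given that it is nonzero, a tilted $H_i$ is a unit-variance Gaussian conditioned on $|\cdot|>t$. Its density has total variation at most $Kt$, so its characteristic function is at most $Kt/|\omega|$ in modulus. Consider the Fourier transform of the tilted law of $W-w$ restricted to $\mathcal E$. It is within $e^{-c\lambda}$ of $\psi$. By (4), its modulus for $|\omega|\ge1$ is at most $\min\{e^{-c\sqrt\lambda},(Kt/|\omega|)^3\}$.

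Fourier inversion with (3) and (7) shows that the tilted subdensity $\tilde f$ of $W$ on $\mathcal E$ is $C^1$, with
$$\tilde f(w)=\frac{1+o(1)}{\sqrt{2\pi}\,s},\qquad \tilde f'(w)=o\!\left(\frac1{ss_0}\right).$$
Undoing the tilt, the original subdensity $f$ satisfies
$$-\frac{f'(w)}{f(w)}=\frac w{s^2}+o\!\left(\frac{1+|w|/s}{s_0}\right)\qquad(|w|\le2sL).\tag{8}$$

*Step 4: the target.* Let $\mathcal F=\mathcal E\cap\{|Z_1|\le L\}\cap\{|\bar Y|\le sL\}$. Step 1 and Chernoff's bound give $\mathbb P(\mathcal F^c)=O(m^{-40})$.

Let $(Z,B)$ and $(Z',B')$ be independent copies of $(Z_1,B_1)$ conditioned on $|Z_1|\le L$. Then $|B|\le3L$ and
$$\mathbb E[Z_1\mid\bar Y=y,\mathcal F]=\frac{\mathbb E\big[(Z-Z')(f(y-B)-f(y-B'))\big]}{2\,\mathbb Ef(y-B)}.$$
By (8) and $L^2/s_0\to0$, we have $f(y-u)=(1+o(1))f(y)$ for $|u|\le3L$. Since $h$ is nondecreasing, $(Z-Z')(B-B')\ge0$. The mean of this product is $(2+o(1))g'(a_1)$, because truncation costs $O(m^{-40})$ and $g'\ge v\ge1/m$. The mean value theorem and (8) now give
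$$\frac{\mathbb E[Z_1\mid\bar Y=y,\mathcal F]}{g'(a_1)}=\frac y{s^2}+o\!\left(\frac{1+|y|/s}{s_0}\right).$$

Finally, $\Delta=Z_1/g'(a_1)-\bar Y/s^2$ has $\|\Delta\|_4\le Km$. Hence
$$\|\mathbb E[\Delta\mid Y]\|_2\le\|\mathbb E[\Delta\mid Y,\mathbf 1_{\mathcal F}]\|_2\le o(1/s_0)+Km^{-9}.\qquad∎$$

**Lemma 3 (Rényi moments).** *Fix $p,\sigma,\alpha$. Let $P,Q$ be the laws of $Y$ with $a_1=a$ and $a_1=0$, in either order, and with arbitrary common $a_2,\dots,a_m$. There is $\iota>0$ such that, for large $m$,*
$$M_\alpha(P,Q)\le\begin{cases}e^{Ka^2/m},&|a|\le\iota\sqrt m,\\ K+(1-p)^me^{(\alpha-1)a^2/2},&|a|\le R.\end{cases}$$

*Proof.* Each $B_i$ has density at least $ce^{-Ku^2}$ outside an interval of length $2t$. A sum of two has such a bound everywhere, so it contains a fixed Gaussian component with fixed positive weight. Pair the clients and apply Chernoff's bound. The law of $W$ is then a mixture in which, outside a part of weight $\beta\le e^{-cm}$, $W$ has an independent summand $N\sim\mathcal N(0,c_2m)$. This also holds under bounded tilts, with other constants.

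*First bound.* Convexity and data processing give
$$M_\alpha(P,Q)\le(1-\beta)M'+\beta e^{\alpha(\alpha-1)a^2/2},$$
where $M'$ compares $h(a+Z)+N$ with $h(Z)+N$. For small $\iota$, the last term is at most $\beta+Ka^2/m$. It remains to show $M'\le e^{Ka^2/m}$.

For $|a|\ge1$, this follows from convexity and $|h(a+Z)-h(Z)|\le K|a|$. For $|a|\le1$, let $r_a$ be the density of $h(a+Z)+N$ relative to that of $N$. Then
$$r_a(y)-r_0(y)=\mathbb E\Big[\big(e^{aZ-a^2/2}-1\big)\big(e^{(2yh(Z)-h(Z)^2)/(2c_2m)}-1\big)\Big].$$
By Cauchy–Schwarz, each fixed $L^n$ norm of $r_a(N)-r_0(N)$ is at most $K|a|/\sqrt m$. By Jensen, $r_a(N)$ and $r_0(N)$ have bounded moments of each fixed positive or negative order. A second-order expansion of $u\mapsto u^\alpha$ at $1$ gives $M'\le1+Ka^2/m$.

*Second bound.* The only atom is at zero, where all $H_i$ vanish. We have $p_i\ge p$ and
$$(1-p)e^{-a^2/2}\le\mathbb P(|a+Z|\le t)\le1-p.$$
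So the atom contributes at most $(1-p)^me^{(\alpha-1)a^2/2}$.

Let $y_0$ be the mean of $P$. The set $|y-y_0|>K_0m$ has $P$-probability at most $2e^{-m(K_0-2t)^2/2}$. Data processing gives $M_{2\alpha-1}(P,Q)\le e^{(2\alpha-1)(\alpha-1)R^2}$. By Cauchy–Schwarz, this set contributes at most $1$ when $K_0$ is a large constant.

For $|y-y_0|\le K_0m$, tilt either law to have mean $y$. The tilt $\theta$ is bounded, since $\log\mathbb Ee^{\theta\bar Y}\ge m(\theta^2/2-2t|\theta|)$. Under bounded tilts the variance has order $m$, so $|\theta|\le K(|y-y_0|+\sqrt m)/m$.

The tilted density near its mean has order $m^{-1/2}$. Indeed, the summand $N$ and Chebyshev's inequality give both bounds for the main part of the mixture. The exceptional part has density at most $Kme^{-cm}$, since it mixes convolutions of at most $m$ laws, each consisting of an atom and a bounded density.

Each untilted density is thus within a constant factor of $m^{-1/2}e^{-I(y)}$, where $I$ is the Legendre transform of its log moment generating function. By coupling, the two log moment generating functions differ by at most $|\theta|(R+2t)$. Therefore
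$$|I_P(y)-I_Q(y)|\le K\big(1+|y-y_0|/\sqrt m\big),\qquad I_P(y)\ge c(y-y_0)^2/m.$$
The remaining contribution to $M_\alpha$ is bounded by a constant. ∎

### A.3 Proof of Simulation

*Proof of Theorem 1.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. For a column $z$ and thresholds $\tau\in(0,\infty)^m$, define
$$A^\tau=(\mathbf 1\{|z_i|>\tau_i\})_{i\le m},\qquad y^\tau=\langle z,A^\tau\rangle.$$
We omit $\tau$ when all its entries equal $t$.

Let $a_j$ be column $j$ of $x$ and $b_j=\|a_j\|$. Then $\sum b_j^2\le K$ and $\sum b_j\le K\sqrt d$. Relative to $\gamma$, the true column has density $\Lambda_j=e^{\langle a_j,z\rangle-b_j^2/2}$. The simulated column has density $\bar\Lambda_j=\mathbb E_\gamma[\Lambda_j\mid y]$.

For $u\in[0,1]$, let $P_u$ have independent columns with densities $\Lambda_j^u=(1-u)\bar\Lambda_j+u\Lambda_j$. For any function $G$ of the top-$k$ aggregate with $|G|\le1$,
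$$\frac d{du}\mathbb E_uG=\mathbb E_u\Big[G\sum_j\zeta_j\Big],\qquad \zeta_j=\frac{\Lambda_j-\bar\Lambda_j}{\Lambda_j^u}.\tag{9}$$
We show that this tends to zero uniformly in $u,x,G$. Unmarked expectations are under $P_u$.

*Step 1: one column.* Put $r=1/(100m)$. For $n\ge1$ or $n\le0$, Jensen gives $\mathbb E_\gamma(\Lambda_j^u)^n\le e^{n(n-1)b_j^2/2}$. Hölder then gives, for every event $O$,
$$P_u(O)\le K\gamma^{\otimes d}(O)^{1-r},\qquad\|\zeta_j\|_4\le Kb_j.\tag{10}$$

Call $\tau$ *typical* if $\max_i|\tau_i-t|\le d^{-1/2+r}$, and fix a typical $\tau$. By (10), $P_u(A_j^\tau\ne A_j)\le Kd^{-0.4}$. Since $\mathbb E[\zeta_j\mid y_j]=0$,
$$\|\mathbb E[\zeta_j\mid y_j^\tau]\|_1\le2\,\mathbb E\big[|\zeta_j|\mathbf 1\{A_j^\tau\ne A_j\}\big]\le Kb_jd^{-0.3}.$$
Interpolation with $L^4$ bounds the $L^2$ norm by $Kb_jd^{-0.1}$.

Next, $\mathbb E[\zeta_jA_j]=\mathbb E_\gamma[\Lambda_j(A-\mathbb E_\gamma[A\mid y])]$. The second factor is bounded, centered and even in $z$. It is therefore orthogonal to $1+\langle a_j,z\rangle$, and the expectation is $O(b_j^2)$.

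For $\theta\in[-\pi,\pi]^m$, define
$$\xi_j=\mathbb E\big[\zeta_je^{\mathrm i\langle\theta,A_j^\tau\rangle}\mid y_j^\tau\big],\qquad\chi_j=\mathbb E\big[e^{\mathrm i\langle\theta,A_j^\tau\rangle}\mid y_j^\tau\big].$$
The preceding bounds give
$$\|\xi_j\|_2\le Kb_j(d^{-0.1}+|\theta|),\qquad|\mathbb E\xi_j|\le K|\theta|\,b_j(b_j+d^{-0.3}+|\theta|).\tag{11}$$

We also claim that
$$\mathbb E|\chi_j|^2\le e^{-c|\theta|^2}.\tag{12}$$
Take $i\ne l$ and $I=[2t+3,2t+4]$. Consider columns whose entries on $\{l\}$, or on $\{i,l\}$, exceed $t+1$ and have sum in $I$, and whose other entries lie in $[-t/2,t/2]$. On these columns $y^\tau=y$ for large $d$, and $\Lambda_j\ge c$. They show that the true density of $y$ is bounded below on $I$. Its density under $\gamma$ is bounded above, so $\bar\Lambda_j\ge c$ there too.

Hence, under $P_u$, each of the patterns $e_l$ and $e_i+e_l$ gives $y_j^\tau$ a subdensity at least $c$ on $I$. Let $f$ be the total density there, and let $A',A''$ be conditionally independent copies of $A_j^\tau$ given $y_j^\tau$. Then $\mathbb P(A'-A''=e_i)\ge c^2\int_I1/f\ge c^2$. Since $\mathbb E|\chi_j|^2=\mathbb E\cos\langle\theta,A'-A''\rangle$, (12) follows.

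*Step 2: prescribing the counts.* Remove any $m$ columns, and let the sums and products in this step run over the others. Let $G'$ be a function of their values $y_j^\tau$ with $|G'|\le1$. For $\mathbf n\in\mathbb Z^m$, Fourier inversion gives
$$\Big|\mathbb E\Big[G'\,\mathbf 1\Big\{\sum_jA_j^\tau=\mathbf n\Big\}\sum_j\zeta_j\Big]\Big|\le\int_{[-\pi,\pi]^m}\mathbb E\Big|\sum_j\xi_j\prod_{l\ne j}\chi_l\Big|\,d\theta.\tag{13}$$
Write $\prod_{l\ne j}\chi_l=\prod_l\chi_l+(1-\chi_j)\prod_{l\ne j}\chi_l$, and note that $|1-\chi_j|\le K|\theta|$. By independence, (11) and (12), the integrand is at most
$$e^{-cd|\theta|^2}\Big(\Big\|\sum_j\xi_j\Big\|_2+K|\theta|\sum_j\|\xi_j\|_1\Big)\le Kd^{-0.1}(1+d|\theta|^2)e^{-cd|\theta|^2}.$$
So (13) is at most $Kd^{-m/2-0.1}$.

*Step 3: random thresholds.* Let $J_i$ be the position of the $(k+1)$-th largest magnitude in row $i$, and let $\tau_i$ be that magnitude. With probability $1-o(1)$, the $J_i$ are distinct and $\tau$ is typical. This holds under $\gamma^{\otimes d}$ by symmetry and binomial concentration, and under $P_u$ by (10). Since $\|\sum\zeta_j\|_2\le K$, the complementary event contributes $o(1)$ to (9).

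The terms with $j\in\{J_1,\dots,J_m\}$ contribute at most $K\sum_jb_j(m/d)^{3(1-r)/4}=o(1)$.

For the rest, sum over the at most $d^m$ tuples $J$ of distinct positions. For each tuple, condition on its columns and define $\tau_i$ as the magnitude of entry $(i,J_i)$. By (10), this $\tau$ is typical with probability at most $Kd^{-m/2+0.015}$. The tuple is the true one exactly when $\sum_{j\le d}A_j^\tau=(k,\dots,k)$, and the aggregate is then $(y_j^\tau)_j$. Step 2 applies and bounds the total by
$$Kd^m\cdot d^{-m/2+0.015}\cdot d^{-m/2-0.1}=o(1).$$
Integrating (9) over $u$ completes the proof. ∎

### A.4 Proof of Privacy Analysis

*Proof of Theorem 2(i).* Here $R=\mu s_0$. By Theorem 1, it suffices to prove the upper bound for $\mathsf H$, uniformly in $d$.

Move the target's coordinates along the path $a_j(u)=g^{-1}(u\,g(x_{1j}))$, $0\le u\le1$. Let $\beta(u)$ be the probability of an output event $O$. Differentiating the Gaussian density gives
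$$\beta'(u)=\mathbb E\Big[\mathbf 1_O\sum_jg(x_{1j})\frac{\mathbb E[Z_{1j}\mid Y_j]}{g'(a_j(u))}\Big].$$
The errors in Lemma 2 are centered and independent across coordinates. Also $\sum_jg(x_{1j})^2\le\mu^2s_0^2$ by Lemma 1. So the sum is within $o(1)$ in $L^2$ of
$$\Xi=\sum_jg(x_{1j})\bar Y_j/s_j^2,$$
where $s_j$ is the value of $s$ for coordinate $j$.

The variable $\Xi$ is a sum of $md$ independent centered terms, with total variance at most $\mu^2+o(1)$. By (2), their third absolute moments sum to $O(t/s_0)=o(1)$. By Lyapunov's theorem, $\Xi$ is within $o(1)$ in Wasserstein-1 distance of a centered Gaussian of variance at most $\mu^2$. Consequently,
$$|\beta'(u)|\le\mu\,\phi(\Phi^{-1}(\beta(u)))+o(1).$$
For any fixed $\iota>0$, the function $\Phi^{-1}(\beta)$ thus has speed at most $\mu+o(1)$ while $\iota\le\beta\le1-\iota$. Integrating and then letting $\iota\to0$ gives
$$\beta(1)\le\Phi(\Phi^{-1}(\beta(0))+\mu)+o(1).$$
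The same holds with $0$ and $1$ exchanged. This is the upper bound.

For the lower bound, compare $x_1=Re_1$ with $x_1=0$, with all other updates zero. By (2), $Y_1/s_0$ converges to $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$ respectively. Half-lines attain $\delta^G_\mu$ in the limit. ∎

*Proof of Theorem 2(ii).* Use Algorithm 2, for which $n\asymp\lambda$. Put $\omega=2\pi/b$, and let $U$ be $Z$ conditioned on $Z>t$. Since $b\sim t$ and $\operatorname{Var}U\sim t^{-2}$,
$$\psi_0:=\mathbb E\cos\omega h(Z)=1-p\,\mathbb E[1-\cos\omega(U-b)]\ge1-(2\pi^2+o(1))\,p/t^4.\tag{14}$$
The other clients' noise is symmetric, so $\mathbb E\cos\omega Y_j=\psi_0^{m-1}\,\mathbb E\cos\omega h(x_{1j}+Z)$. The last factor tends to $1$ for $x_{1j}=0$ and to $-1$ for $x_{1j}=3b/2$.

By Chebyshev's inequality, both error probabilities are at most
$$\frac K{n\psi_0^{2m}}\le\frac K\lambda\exp\!\big((4\pi^2+o(1))\lambda/t^4\big).$$
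If $\lambda\le t^4$, this is $O(1/\lambda)$. If $t^4\le\lambda\le(1-\eta)\lambda_*$, it is at most $t^{-4\eta+o(1)}$. Both bounds tend to zero. ∎

*Proof of Theorem 3.* Suppose $R\le(1-\eta)\sqrt{2\ell}$. For $|a|\le R$ and small $p$, the value $h(a+Z)$ can be nonzero only if $|Z|>\eta t/2$. Using $\mathbb EZ=0$ and Cauchy–Schwarz on the event that it is zero, we get
$$\|\mathbb E[Z\mid h(a+Z)]\|_2^2\le2\,\mathbb E[Z^2;|Z|>\eta t/2]\le e^{-ct^2}.$$
Differentiating along the segment from $0$ to $x_1$ bounds the total variation between the target's two thresholded messages by $Re^{-ct^2/2}\to0$. Data processing and Theorem 1 give $\delta_m(0)\to0$.

Suppose instead $R\ge(1+\eta)\sqrt{2\ell}$. Compare $x_1=(1+\eta/2)be_1$ with $x_1=0$, with all other updates zero. By (14), $\psi_0^m\to1$. Thus $\cos\omega Y_1$ converges in probability to $\cos\pi\eta<1$ under the first input and to $1$ under the second. ∎

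### A.5 Proof of Rényi Privacy Analysis

*Proof of Theorem 4.* Take the pair $x_1=0$ and $x_1=Re_1$, with all other updates zero. The event $Y_1=0$ has probability $(1-p)^m$ under the first input. Under the second, its probability is at most $(1-p)^{m-1}\Phi(t-R)$. This proves (1), and hence the lower bound for $\alpha>\alpha_*$.

For the upper bounds, multiply Lemma 3 over coordinates. At most $(\iota\sigma)^{-2}$ coordinates of the target exceed $\iota\sqrt m$ in magnitude. So, uniformly in $d$ and $x\sim x'$,
$$M_\alpha(\mathsf H_x,\mathsf H_{x'})\le K\max\big\{1,\ (1-p)^me^{(\alpha-1)m/(2\sigma^2)}\big\}.\tag{15}$$

Let $\delta_{P,Q}(\epsilon)=\sup_O[P(O)-e^\epsilon Q(O)]$. Fubini's theorem and Markov's inequality give, for $\alpha'>\alpha$,
$$M_\alpha(P,Q)=\alpha(\alpha-1)\int_{\mathbb R}e^{(\alpha-1)\epsilon}\delta_{P,Q}(\epsilon)\,d\epsilon,\qquad\delta_{P,Q}(\epsilon)\le\min\{1,M_{\alpha'}(P,Q)e^{-(\alpha'-1)\epsilon}\}.\tag{16}$$

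For fixed $m$, the local Gaussian bound makes $M_{\alpha'}(\mathsf T_x,\mathsf T_{x'})$ bounded uniformly in $d$. Theorem 1 and dominated convergence in (16) therefore show that $e^{(\alpha-1)\rho_m(\alpha)}$ obeys the bound (15). This settles $\alpha>\alpha_*$. The same domination gives
$$e^{(\alpha-1)\rho_m(\alpha)}\le\alpha(\alpha-1)\int_{\mathbb R}e^{(\alpha-1)\epsilon}\delta_m(\epsilon)\,d\epsilon .$$

For $\alpha<\alpha_*$, choose $\alpha'\in(\alpha,\alpha_*)$. Then (15) and (16) give $\delta_m(\epsilon)\le\min\{1,Ke^{-(\alpha'-1)\epsilon}\}$ for all large $m$. By Theorem 2(i) and dominated convergence,
$$\limsup_m\rho_m(\alpha)\le\frac{\alpha}{2\sigma^2v}.$$
The pair used at the start of this proof attains the Gaussian profile in the limit. Fatou's lemma in (16) gives the matching lower bound. ∎
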